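# Dimension Reduction in Contextual Online Learning via Multiscale Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual online learning with a covariate $x\in[0,1]^{d_x}$, a decision $y\in[0,1]^{d_y}$, and an unknown reward function that is Lipschitz in $y$. When only $d_x^*$ variables of the covariate matter, existing methods attain regret $\tilde O(T^{(D+1)/(D+2)})$ with $D=d_x^*+d_y$. We show that the two dimensions need not be added. Our algorithm, *MV-Search*, attains regret $T^{(D+1)/(D+2)+o(1)}$ with
$$D=\max\{d_x^*,d_y\}$$
against every Lipschitz decision rule of $d_x^*$ variables. If these variables have a bounded density, the same holds against every such rule of bounded variation. This covers an optimal rule of every sparse supermodular or semialgebraic reward function. The algorithm needs no concavity, no smoothness of the reward in $x$, and no knowledge of the relevant variables or their number. A matching lower bound shows that the exponent is minimax optimal. We also prove that the sum of the dimensions is unavoidable when rewards may react to past decisions.

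## 1. Introduction

Personalized decisions, such as the prices offered to a customer or the doses given to a patient, often have to be learned while they are being made. Three features make this difficult:

- *Continuous decisions.* A firm with $d_y$ products chooses a point in a $d_y$-dimensional set.
- *Covariates.* The best decision changes with the customer, who is described by $d_x$ variables.
- *An unknown shape.* The reward may have many local maxima, and no parametric model can be trusted.

Nonparametric contextual bandits combine these features. In each of $T$ periods the decision maker sees a covariate $x$, picks a decision $y$, and receives a noisy observation of $f(x,y)$. For Lipschitz $f$ the minimax regret is $\tilde\Theta(T^{(D+1)/(D+2)})$ with $D=d_x+d_y$ (Lu et al., 2010; Slivkins, 2014). Li, Chen and Hong (2020) use variable selection to lower $D$ to $d_x^*+d_y$, where $d_x^*$ is the number of relevant variables.

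The sum has a simple origin. At accuracy $\epsilon$ there are $\epsilon^{-d_x^*}$ kinds of customers and $\epsilon^{-d_y}$ decisions, and the algorithms may try every decision on every kind of customer. The lower bound shows that this is necessary by hiding an independent best decision for each kind. The optimal rule in that construction jumps across the whole decision space between neighboring customers.

The rules of practical interest are more regular. They vary continuously, or monotonically, or jump along a few boundaries. Yet the best bounds known for competing with Lipschitz rules still contain the sum (Cesa-Bianchi et al., 2017; Krishnamurthy et al., 2020). Must the cost of personalizing and the cost of searching for a good decision be multiplied?

We show that, up to subpolynomial factors, only the larger cost has to be paid.

- **The optimal exponent.** We achieve regret $T^{(D+1)/(D+2)+o(1)}$ with $D=\max\{d_x^*,d_y\}$ against all regular rules (Theorem 1), and no smaller exponent is possible (Theorem 2). For $d_x^*=d_y=5$ the exponent falls from $11/12$ to $6/7$. If $d_x^*\le d_y$, it equals the exponent for a problem with no covariate. If $d_x^*\ge d_y$, it equals the exponent for Lipschitz contextual bandits with two arms.
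- **A search that uses few covariates per decision.** At the new rate, a single bin of covariates receives too few visits to try all decisions. Moreover, a decision that is good in one bin may be far from every decision that is good in the next. We therefore test different decisions on different random bins and combine the outcomes by voting across scales. The vote detects whether a regular rule improves substantially on the current one, at a cost whose exponent does not involve $d_x^*$. We pay for learning an improvement only after it has been detected.
- **The limits of the phenomenon.** If rewards may react to past decisions, the sum is necessary even against Lipschitz rules (Theorem 3). The new exponent also cannot be combined with a logarithmic dependence on $d_x$ (Proposition 3).

We begin with the related work.

## 2. Related Literature

### 2.1 Contextual Bandits

The minimax rates for Lipschitz rewards are known without covariates (Kleinberg, 2005), with two arms (Rigollet and Zeevi, 2010), and with both covariates and a continuum of arms (Lu et al., 2010; Slivkins, 2014). The zooming algorithm of Slivkins does better when few decisions are nearly optimal. Better rates are also known under concavity or related shape conditions (Li et al., 2019; Chen and Gallego, 2021). We use no condition of either kind.

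The closest work measures regret against Lipschitz rules, a benchmark studied under full information by Hazan and Megiddo (2007). With bandit feedback and $d_y=1$, Cesa-Bianchi et al. (2017) obtain $\tilde O(T^{(d_x+2)/(d_x+3)})$. Krishnamurthy et al. (2020) treat general classes of rules. Applied to a cover of the Lipschitz class, their bound gives $D=d_x+d_y$. These guarantees hold for adversarial rewards. To our knowledge, no smaller exponent was known in the stochastic case, even with the relevant variables given.

### 2.2 Dimension Reduction

Li et al. (2020) select variables by a localized LASSO and a weighted vote. They assume a reward that is smooth in $x$, a regular covariate density, and partial derivatives bounded away from zero on some region. Other work exploits a low-dimensional covariate support (Reeve et al., 2018), sparse dictionaries (Flynn et al., 2025), or a single index (Ma and Cai, 2025). These results reduce the covariate dimension. Our main contribution concerns how the remaining dimension combines with that of the decision.

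### 2.3 Search and Testing

Several of our ingredients have precedents. In a noiseless matrix whose row maxima move monotonically, all the maxima can be found without reading most entries (Aggarwal et al., 1987). Evaluating a tree from a few sampled branches is the sparse sampling idea of Kearns et al. (2002). That testing a model can be cheaper than learning it underlies active testing (Balcan et al., 2012; Blum and Hu, 2018) and the model selection method of Foster et al. (2019).

We also use a standard sequential test (Even-Dar et al., 2006) and the standard extraction of a regular subtree by pigeonholing (see, e.g., Bourgain, 2010). The adversary in Theorem 3 withdraws a reward before it can be exploited, an idea taken from Marinov and Zimmert (2021).

## 3. Problem Formulation

Let $\mathcal X=[0,1]^{d_x}$ and $\mathcal Y=[0,1]^{d_y}$ with $d_y\ge1$. All norms are supremum norms, and $a^\pm=\max\{\pm a,0\}$. In period $t=1,\dots,T$, the decision maker observes $X_t\in\mathcal X$, chooses $Y_t\in\mathcal Y$, and receives
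$$Z_t=f(X_t,Y_t)+\xi_t .$$

**Assumption 1 (Stochastic Environment).** The covariates are i.i.d. with an unknown law $\mu$. Given the past and $(X_t,Y_t)$, the law of $\xi_t$ depends only on $(X_t,Y_t)$ and satisfies $\mathbb E e^{a\xi_t}\le e^{a^2/2}$ for all real $a$.

**Assumption 2 (Lipschitz in the Decision).** The function $f$ is measurable, takes values in $[0,1]$, and satisfies $|f(x,y)-f(x,y')|\le\|y-y'\|$.

The constants are normalized to one by rescaling the rewards. The dependence of $f$ on $x$ is unrestricted.

**Policy.** A policy chooses $Y_t$ from $X_t$, the past observations, and its own randomness. A *rule* is a measurable map $\pi:\mathcal X\to\mathcal Y$. Its value is $V(\pi)=\mathbb E f(X,\pi(X))$.

**Regret.** The regret against a rule $\pi$ is
$$R(T,\pi)=TV(\pi)-\mathbb E\sum_{t=1}^T f(X_t,Y_t).$$
When $\pi$ is an optimal rule, this is the usual regret against $\max_y f(X_t,y)$.

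### 3.1 Assumptions on the Decision Rule

For $J\subset\{1,\dots,d_x\}$, let $x_J$ be the corresponding subvector.

**Assumption 3 (Regular Rule).** There are a set $J$, a number $L\ge1$, and a measurable $g:\mathcal X\to[0,\infty]$ such that $\mu(g>z)\le L/z$ for all $z>0$ and
$$\|\pi(x)-\pi(x')\|\le\big(g(x)+g(x')\big)\|x_J-x'_J\| \tag{1}$$
whenever $g(x)$ and $g(x')$ are finite.

The function $g$ is a gradient in the sense of Hajłasz (1996). It may be unbounded, so the rule may be discontinuous.

**Lemma 1 (Generality of Assumption 3).** Assumption 3 holds for some $L$ in each of the following cases.

1. $\pi$ is a Lipschitz function of $x_J$.
2. $X_J$ has a bounded density and $\pi$ is a function of $x_J$ of bounded variation.

Moreover, suppose that $f$ depends on $x$ only through $x_J$. Then it has an optimal rule of bounded variation if it is supermodular in $y$ with increasing differences in $(x_J,y)$, or if it is semialgebraic.

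The last case includes all polynomials and ReLU networks. The proof is in Appendix A.

For a power of two $h\le1$, a *bin of side $h$* consists of all $x$ such that $x_J$ lies in a given dyadic cube of side $h$. Boundaries are assigned so that the bins form nested partitions.

**Assumption 4 (Effective Dimension).** There is $\kappa\ge1$ such that, for every $h$, at most $\kappa h^{-d_x^*}$ bins of side $h$ have positive probability.

This always holds with $d_x^*=|J|$ and $\kappa=1$. A smaller $d_x^*$ is allowed when $X_J$ lies on a lower-dimensional set. We abbreviate
$$s=d_x^*,\qquad p=d_y,\qquad D=\max\{s,p\}.$$

The decision maker knows $T$ and a family $\mathcal J$ of sets containing $J$, possibly the family of all subsets. The set $J$ and the quantities $s$, $L$, $\kappa$ and $\mu$ are unknown.

### 3.2 Online Learning by Successive Improvement

Our algorithm maintains an *incumbent* rule $\hat\pi$. The advantage of a decision $y$ in a bin $B$ is
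$$G(B,y)=\mathbb E\big[f(X,y)-f(X,\hat\pi(X))\mid X\in B\big].$$
Replacing $\hat\pi$ by $y$ on $B$ changes its value by $\mu(B)G(B,y)$.

Before each period, some bins are assigned a candidate decision. If $X_t$ falls in a bin $B$ with candidate $y$, the algorithm plays $y$ or $\hat\pi(X_t)$ with equal probability. We call $c_t=G(B,y)^-/2$ the *cost* of that period. In all other periods the algorithm plays $\hat\pi(X_t)$, and $c_t=0$.

Let $\delta_t=V(\pi)-V(\hat\pi_t)$ be the deficit of the incumbent in period $t$. It can be negative. Conditioning on the past and on the bin of $X_t$ gives
$$R(T,\pi)\le\mathbb E\sum_{t=1}^T(\delta_t+c_t). \tag{2}$$

## 4. Multiscale Search for a Better Rule

Assume $T\ge16$ and set
$$\lambda=\lceil200\ln T\rceil,\qquad \ell=\Big\lceil\sqrt{\ln T/\ln\ln T}\Big\rceil,\qquad \Gamma=\lambda^{2\ell+2},\qquad \alpha=4^{-\ell}/32 .$$
Since $\lambda\ge\max\{512,64\ell\}$, we have
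$$\Gamma\ge\max\big\{512\lambda(3\lambda)^\ell,\ \ 2\ell\lambda(3\lambda)^\ell/\alpha,\ \ 16\lambda^2(2\lambda)^\ell,\ \ 1/\alpha\big\}. \tag{3}$$
Note that $\Gamma=T^{o(1)}$. Let $\mathcal D=\{2^{-j}:0\le j<\lambda\}$.

### 4.1 Binning and the Search Tree

A *template* is a tuple $(J,h,u,w,m_1,\dots,m_\ell)$ with $J\in\mathcal J$ and $h,u,w,1/m_i\in\mathcal D$. There are $|\mathcal J|\lambda^{\ell+3}$ templates. Put
$$M_i=m_1\cdots m_i,\qquad M=M_\ell,\qquad \gamma=uwM .$$
A template expresses a guess: the incumbent can be improved by $u$ in $M$ bins of side $h$, each of probability about $w$, and these bins form a tree with branching numbers $m_i$. The total improvement would then be about $\gamma$.

Write $u=2^{-b}$ and define
$$\eta_i=2^{-\lceil ib/\ell\rceil},\qquad h_i=h\eta_i/u .$$
Thus $\eta_0=1$, $\eta_\ell=u$ and $h_\ell=h$. The only bin of level 0 is $\mathcal X$. For $i\ge1$, the bins of level $i$ have side $h_i$. Let $\mathcal Y_i$ be the grid of spacing $\eta_i$ in $\mathcal Y$, and put
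$$A_i=(5\eta_{i-1}/\eta_i)^p,\qquad K_i=A_i\cdots A_\ell,\qquad K_{\ell+1}=1,\qquad \Lambda=\max_{1\le i\le\ell}M_iK_i .$$

The quantity $\Lambda$ measures the work of the search. At coarse levels there are few bins and many decisions left to consider. At fine levels there are many bins and few decisions left. This is the source of the maximum in $D$.

A search occupies $\ell+2$ blocks of $n$ periods, during which the incumbent is fixed. A template is *admissible for $n$* if
$$h\le u,\qquad wM\le1,\qquad n\gamma^2\ge\Gamma\Lambda . \tag{4}$$

In the first block we only count covariates. Let $\mathcal W$ be the set of level-$\ell$ bins visited at least $nw/2$ times, so that $|\mathcal W|\le2/w$. For the rest of the search, we ignore every bin that contains no member of $\mathcal W$.

The search tree has root $(\mathcal X;y_0)$ with $y_0=0$. The children of a node $(B;y_0,\dots,y_{i-1})$ are the nodes $(B';y_0,\dots,y_i)$ such that $B'\subset B$ has level $i$, $y_i\in\mathcal Y_i$, and
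$$\|y_i-y_{i-1}\|\le2\eta_{i-1}.$$
There are at most $A_i$ children in each sub-bin $B'$. The leaves have level $\ell$.

### 4.2 Localized Comparison

The *trial* of a leaf $(B;y_0,\dots,y_\ell)$ makes $y_\ell$ the candidate in $B$. On each visit it records $2Z_t$ if the coin chose the candidate, and $-2Z_t$ otherwise. The records have mean $G(B,y_\ell)$.

Let $\bar\Delta_j$ be the average of the first $j$ records. The leaf *fails* as soon as
$$\bar\Delta_j+\sqrt{\lambda/j}<u .$$
It *passes* if this does not happen for any $j\le\nu:=16\lambda/u^2$. Trials in the same bin run one after another. Trials in different bins run concurrently. Each leaf is tried at most once in a search, and its outcome is stored.

### 4.3 Multiscale Voting

Each node of level $i-1$ *marks* each of its sub-bins with probability
$$\rho_i=\min\{1,\lambda/m_i\}.$$
All marks are independent, including those of different nodes with the same bin. This independence spreads the trials of different decisions over different bins.

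A sub-bin *votes for* a node if the node has a passing child in that sub-bin. The node *passes* if at least $\rho_im_i/2$ of its marked sub-bins vote for it. To *poll* a node is to determine whether it passes, by trying all leaves reachable from it through marked sub-bins.

After the counting block, the search proceeds as follows.

1. **Root poll.** Poll the root in one block. If it fails, stop. Otherwise select it.
2. **Descent.** For $i=1,\dots,\ell$, use one block to poll all children of the selected nodes of level $i-1$, in marked and unmarked sub-bins alike. In each sub-bin that has a passing child, select one.
3. **Proposal.** Return the rule that equals $y_\ell$ on the bin of each selected leaf and equals $\hat\pi$ elsewhere.

If a block ends before its trials are complete, the search stops without a proposal.

A *witness* for the template consists of sets $S_i$ of level-$i$ bins and points $y_i(B)\in\mathcal Y_i$ for $B\in S_i$, with $S_0=\{\mathcal X\}$ and $y_0(\mathcal X)=0$, such that:

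- every bin of $S_i$ lies in a bin of $S_{i-1}$, and every bin of $S_{i-1}$ contains at least $m_i$ bins of $S_i$;
- $\|y_i(B')-y_{i-1}(B)\|\le2\eta_{i-1}$ whenever $B'\in S_i$ lies in $B\in S_{i-1}$;
- every $B\in S_\ell$ has $\mu(B)\ge w$ and $G(B,y_\ell(B))\ge u$.

**Proposition 1 (Guarantees of One Search).** Fix an incumbent and a template that is admissible for some $n\le T$. There is an event $\mathcal E$ of probability at least $1-T^{-3}$ with the following properties.

1. On $\mathcal E$, if the template has a witness, then the root passes.
2. On $\mathcal E$, if the root passes, the search returns a rule of value at least $V(\hat\pi)+\alpha\gamma$, and the descent costs at most $n\alpha\gamma$.
3. The cost of the root poll, multiplied by the indicator of $\mathcal E$, has expectation at most $5^{p\ell}\Gamma n^{(p+1)/(p+2)}$.

The bound in part 3 does not depend on $J$. This allows us to try templates whose guess is wrong. The next proposition shows that some guess is right whenever the incumbent is far from the benchmark. Let
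$$\Psi=\kappa(64L)^s\,5^{p\ell}(2T^{1/\ell})^p .$$

**Proposition 2 (Existence of a Witness).** Let Assumptions 2–4 hold with $J\in\mathcal J$ and $L\le T$. Let $n\le T$, and let $\epsilon\le1$ be a power of two with $n\epsilon^{D+2}\ge\Gamma^3\Psi$. If
$$\delta:=V(\pi)-V(\hat\pi)\ge2\lambda\epsilon,$$
then some template with $\gamma\ge\delta/\Gamma$ is admissible for $n$ and has a witness.

### 4.4 MV-Search and the Regret Analysis

**Algorithm 1 (MV-Search).** The inputs are $T$ and $\mathcal J$.

1. Start with the incumbent $\hat\pi\equiv0$.
2. For $n=1,2,4,\dots$, run a *stage* consisting of $\Gamma^3$ *sweeps*. In each sweep:
   - Give each template $(\ell+2)n$ consecutive periods. Run its search if it is admissible for $n$, and play the incumbent in any unused periods.
   - At the end of the sweep, if any proposals were returned, adopt one with the largest $\gamma$.
3. As soon as the next sweep would end after period $T/2$, stop searching and play the incumbent until period $T$.

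**Theorem 1 (Regret of MV-Search).** Let Assumptions 1 and 2 hold. For every $J\in\mathcal J$ and every rule $\pi$ satisfying Assumptions 3 and 4 with this $J$,
$$R(T,\pi)\le e^{C\sqrt{\ln T\,\ln\ln T}}\;|\mathcal J|^{\frac1{D+2}}\;T^{\frac{D+1}{D+2}},\qquad D=\max\{d_x^*,d_y\},$$
where $C$ depends only on $d_x^*$, $d_y$, $L$ and $\kappa$.

**Corollary 1 (Regret against the Optimal Decision).** Let Assumptions 1 and 2 hold, and let $d_x$ be fixed. Suppose that $f$ depends on an unknown set of $d_x^*$ variables with a bounded joint density, and has an optimal rule of bounded variation in these variables. With $\mathcal J$ the family of all subsets, MV-Search satisfies
$$\mathbb E\sum_{t=1}^T\Big[\max_y f(X_t,y)-f(X_t,Y_t)\Big]\le T^{\frac{D+1}{D+2}+o(1)} .$$

This follows from Theorem 1 and Lemma 1. For $d_y=1$ and $d_x^*\ge1$, it lowers the exponent $(d_x^*+2)/(d_x^*+3)$ of Li et al. (2020) to $(d_x^*+1)/(d_x^*+2)$. Regularity of the optimal rule is an assumption they do not make. On the other hand, we need neither their relevance conditions nor their smoothness in $x$.

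**Remark 1 (The Ambient Dimension).** If $\mathcal J$ contains all subsets, the factor involving it is $2^{d_x/(D+2)}$. If the number $d_x^*=|J|$ is known, we may use the subsets of that size, and the factor is at most $d_x$.

## 5. Theoretical Analysis

### 5.1 Analysis of Multiscale Voting

**Good events.** Condition on the counting block. We may generate the rest of the search from three independent sources: the marks, the sequence of visited level-$\ell$ bins, and a list of $\nu$ i.i.d. records for each leaf. A trial reads its list in order. With this construction, whether a node passes is defined even if it is never polled.

Let $\mathcal E$ be the intersection of the following events.

- **(E1)** Every level-$\ell$ bin with $\mu(B)\ge w$ belongs to $\mathcal W$. Every $B\in\mathcal W$ has $\mu(B)\ge w/16$ and is visited at least $nw/32$ times in each later block.
- **(E2)** For every leaf and every $j\le\nu$, we have $|\bar\Delta_j-G|\le\sqrt{\lambda/j}$, where $G$ is the advantage of that leaf.
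- **(E3)** Count the votes of all sub-bins, marked or not. Every node of level $i-1$ with at least $m_i$ votes passes, and every such node with fewer than $m_i/4$ votes fails.
- **(E4)** For every internal node and every $B\in\mathcal W$, polling all children of the node involves at most $(3\lambda)^\ell\Lambda/M$ leaves with bin $B$.

**Lemma 2 (Probability of the Good Events).** $\mathbb P(\mathcal E)\ge1-T^{-3}$.

The proof is in Appendix B. We now prove Proposition 1.

**A single trial.** On (E2), a leaf with $G\ge u$ passes. A passing leaf has
$$G\ge u-2\sqrt{\lambda/\nu}=u/2 .$$
Suppose $G<0$. If the trial continues after $j$ records, then $u+|G|\le2\sqrt{\lambda/j}$. It therefore uses at most $1+4\lambda/(u+|G|)^2$ visits, and its cost is at most
$$\frac12+\frac{2\lambda|G|}{(u+|G|)^2}\le\frac12+\frac{\lambda}{2u}\le\frac\lambda u . \tag{5}$$
A trial with $G\ge0$ costs nothing.

**All polls finish.** At each level, the selected nodes have distinct bins. The leaves in the root poll are among those needed to poll all children of the root. Thus (E4) bounds the number of trials in each bin during each block. The number of visits needed by a bin is at most
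$$(3\lambda)^\ell\frac{\Lambda}{M}\cdot\frac{16\lambda}{u^2}
\le\frac{16\lambda(3\lambda)^\ell}{\Gamma}\,nw\,(wM)\le\frac{nw}{32},$$
by (3) and (4). These visits occur by (E1).

**Part 1.** Suppose there is a witness. By (E1), $S_\ell\subset\mathcal W$. Each bin of the witness, with the grid points assigned to it and its ancestors, is therefore a node of the tree. The leaves among these nodes pass because $G\ge u$. By (E3) and induction toward the root, all these nodes pass.

**Part 2.** By (E3), a selected node of level $i-1$ has at least $m_i/4$ selected children. Hence at least $4^{-\ell}M$ leaves are selected. Their bins are distinct, each has probability at least $w/16$, and each leaf has advantage at least $u/2$. The value rises by at least
$$4^{-\ell}M\cdot\frac w{16}\cdot\frac u2=\alpha\gamma .$$
By (E4), (5), (4) and (3), the descent costs at most
$$\ell\cdot\frac2w\cdot(3\lambda)^\ell\frac\Lambda M\cdot\frac\lambda u
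=2\ell\lambda(3\lambda)^\ell\frac{\Lambda}{\gamma}\le n\alpha\gamma .$$

**Part 3.** There are at most $2K_1/w$ leaves. Each is reachable from the root through marked sub-bins with probability $\prod_i\rho_i\le\lambda^\ell/M$. By (5), the expectation in part 3 is at most
$$2\lambda^{\ell+1}K_1/\gamma\le\Gamma K_1/\gamma .$$
Since $\gamma\le u$, we have $K_1=5^{p\ell}u^{-p}\le5^{p\ell}\gamma^{-p}$. Also $K_1\le\Lambda\le n\gamma^2$. Consequently
$$K_1/\gamma\le5^{p\ell}\min\{\gamma^{-p-1},n\gamma\}\le5^{p\ell}n^{(p+1)/(p+2)} .\qquad\blacksquare$$

### 5.2 Analysis of the Templates

We prove Proposition 2. Round $g$ up to integer values. This preserves (1) and at most doubles the constant in the tail bound. So there is a power of two $L'\in[2L,4L]$ with $\mu(g>z)\le L'/z$.

Set $h=\epsilon/(16L')$. The hypotheses give $\epsilon\ge1/T$ and $h\in\mathcal D$. Integrating the tail bound,
$$\mathbb E\min\{1,16hg(X)\}\le\int_0^1\min\{1,\epsilon/z\}\,dz=\epsilon\big(1+\ln(1/\epsilon)\big). \tag{6}$$

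**Removing unhelpful bins.** In each bin $B$ of side $h$ and positive probability, choose a point $x_B$ that minimizes $g$. Put $G_B=G(B,\pi(x_B))$. By (1),
$$\|\pi(x)-\pi(x_B)\|\le\min\{1,2hg(x)\}\qquad(x\in B).$$
Assumption 2 and (6) then give
$$\sum_B\mu(B)G_B\ge\delta-\epsilon\big(1+\ln(1/\epsilon)\big).$$
Remove the following bins from the sum.

- Bins with $G_B<2\epsilon$. They contribute at most $2\epsilon$.
- Bins with $G_B<16hg(x_B)$. By (6) and the choice of $x_B$, they contribute at most $\epsilon(1+\ln(1/\epsilon))$.
- Bins with $\mu(B)<1/T$. They contribute at most $\kappa h^{-s}/T\le\Psi\epsilon^{-s}/n\le\epsilon$.

The total loss is at most $\epsilon(5+2\ln T)\le\lambda\epsilon\le\delta/2$.

Group the remaining bins by the numbers $u,w\in\mathcal D$ for which $G_B\in[2u,4u)$ and $\mu(B)\in[w,2w)$. There are at most $\lambda^2$ groups, so one group $S$ satisfies
$$8uw|S|\ge\frac{\delta}{2\lambda^2}. \tag{7}$$
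For this group $u\ge\epsilon\ge h$, and
$$g(x_B)\le\frac{u}{4h}\qquad(B\in S). \tag{8}$$
These values of $J,h,u,w$ determine the bins and grids at all levels.

**Choosing grid points.** If $B,B'\in S$ lie in the same bin of level $i\ge1$, then (1) and (8) give
$$\|\pi(x_B)-\pi(x_{B'})\|\le\frac{u}{2h}h_i=\frac{\eta_i}{2}.$$
Consider a level-$i$ bin that contains members of $S$. Round one of the values $\pi(x_B)$ to the nearest point of $\mathcal Y_i$, and assign this point $y_i$ to the bin. It is within $\eta_i$ of all these values.

The points assigned to a bin and to its parent differ by at most $\eta_i+\eta_{i-1}\le2\eta_{i-1}$. For $i=1$ this is immediate from $\eta_0=1$. For $B\in S$, Assumption 2 gives
$$G(B,y_\ell(B))\ge G_B-\eta_\ell\ge u .$$

**Choosing branching numbers.** Start with $S_\ell=S$ and work toward the root. Given $S_i$, group the parents of its bins by the dyadic range $[m,2m)$ containing their number of children in $S_i$. There are at most $\lambda$ groups because $|S|\le T$. One group, denoted $S_{i-1}$ and having range $[m_i,2m_i)$, satisfies
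$$2m_i|S_{i-1}|\ge|S_i|/\lambda .$$
Since $|S_0|=1$, we obtain $M\ge|S|/(2\lambda)^\ell$. Now delete every bin that has an ancestor outside the chosen sets. What remains is a witness. By (7) and (3),
$$\gamma=uwM\ge\frac{\delta}{16\lambda^2(2\lambda)^\ell}\ge\frac\delta\Gamma .$$

**Admissibility.** The witness has at least $M_i$ bins of level $i$, all of positive probability. In particular, $wM\le1$.

Let $r_i=\eta_i/u$, which lies in $[1,1/\epsilon]$. By Assumption 4 and the inequality $\eta_{i-1}/\eta_i\le2T^{1/\ell}$,
$$M_i\le\kappa(hr_i)^{-s}\le\kappa(64L)^s(\epsilon r_i)^{-s},\qquad K_i\le5^{p\ell}(2T^{1/\ell})^p\,r_i^{\,p}.$$
Therefore
$$\Lambda\le\Psi\,\epsilon^{-s}\max_{1\le r\le1/\epsilon}r^{\,p-s}=\Psi\,\epsilon^{-\max\{s,p\}} .$$
Since $\gamma\ge\epsilon/\Gamma$, we conclude that $n\gamma^2\ge n\epsilon^2/\Gamma^2\ge\Gamma\Lambda$. $\blacksquare$

### 5.3 Analysis of the Regret

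We prove Theorem 1. Since $R(T,\pi)\le T$, we may assume $T\ge\max\{L,|\mathcal J|\}$.

There are at most $T$ searches. With probability at least $1-T^{-2}$, the event $\mathcal E$ holds for all of them. The complement contributes at most $2/T$ to (2), so we work on this event. By Proposition 1, the deficit $\delta_t$ is then nonincreasing.

**The deficit.** Consider a complete stage with $n\ge\Gamma^3\Psi$. Let $\epsilon$ be the smallest power of two with $n\epsilon^{D+2}\ge\Gamma^3\Psi$.

If a sweep begins with $\delta\ge2\lambda\epsilon$, Propositions 1 and 2 show that it produces a proposal with $\gamma\ge\delta/\Gamma$. The adopted proposal thus lowers the deficit by at least $\alpha\delta/\Gamma\ge\delta/\Gamma^2$. Because $(1-\Gamma^{-2})^{\Gamma^3}\le1/T\le\epsilon$, the deficit at the end of the stage is at most
$$2\lambda\epsilon\le4\lambda(\Gamma^3\Psi/n)^{1/(D+2)} .$$

A stage lasts $\Omega n$ periods, where $\Omega=\Gamma^3(\ell+2)|\mathcal J|\lambda^{\ell+3}$. For $t\ge4\Omega$, take the largest power of two $n$ with $2\Omega n\le t/2$. Its stage ends by period $t/2$, and $n>t/(8\Omega)$. Hence
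$$\delta_t\le4\lambda\big(8\Omega\Gamma^3\Psi/t\big)^{1/(D+2)} \tag{9}$$
for every $t$. When $t\le8\Omega\Gamma^3\Psi$, this simply follows from $\delta_t\le1$.

**The descents.** Number the sweeps $k=1,\dots,\bar k$. Let $T_k\le T/2$ be their lengths and $\delta_{(k)}$ their deficits. Let $\delta_{(\bar k+1)}$ be the final deficit.

The adopted proposal has the largest $\gamma$ in its sweep. By Proposition 1, each descent in sweep $k$ therefore costs at most $n(\delta_{(k)}-\delta_{(k+1)})$. The total cost of all descents is at most
$$\sum_kT_k\big(\delta_{(k)}-\delta_{(k+1)}\big)\le\sum_kT_k\delta_{(k)}^++\frac T2\,\delta_{(\bar k+1)}^- .$$
Here we used $\delta_{(k)}-\delta_{(k+1)}\le\delta_{(k)}^++(\delta_{(k+1)}^--\delta_{(k)}^-)$, where the last differences are nonnegative and telescope.

The final incumbent is played for at least $T/2$ periods, so
$$\sum_t\delta_t\le\sum_t\delta_t^+-\frac T2\,\delta_{(\bar k+1)}^- .$$
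The deficits and the descents together thus contribute at most $2\sum_t\delta_t^+$. By (9), this is at most
$$16\lambda\,(8\Omega\Gamma^3\Psi)^{1/(D+2)}\,T^{(D+1)/(D+2)} . \tag{10}$$

**The root polls.** There are at most $\lambda$ stages, each with at most $\Omega$ searches. Every sweep that is run has $n\le T/|\mathcal J|$. By Proposition 1, the expected contribution of all root polls is at most
$$\lambda\Omega\,5^{p\ell}\Gamma\Big(\frac T{|\mathcal J|}\Big)^{\frac{p+1}{p+2}}
\le\lambda\,\frac{\Omega}{|\mathcal J|}\,5^{p\ell}\Gamma\;|\mathcal J|^{\frac1{D+2}}\,T^{\frac{D+1}{D+2}}, \tag{11}$$
because $D\ge p$ and $|\mathcal J|\le T$.

Each of $\lambda$, $\Gamma$, $\Psi$, $5^{p\ell}$ and $\Omega/|\mathcal J|$ is at most $\exp(O(\sqrt{\ln T\ln\ln T}))$. Substituting (10) and (11) into (2) proves the theorem. $\blacksquare$

## 6. Optimality of the Exponent

The exponent cannot be lowered even when the relevant variables are known and the reward is Lipschitz in both arguments.

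**Theorem 2 (Lower Bound).** Let $\mu$ be uniform, let the noise be standard Gaussian, and let $J$ be a known set of size $d_x^*$. For every policy and every $T\ge2$, there is a reward function that is 1-Lipschitz in each of $x_J$ and $y$ and has a 1-Lipschitz optimal rule $\pi$ with
$$R(T,\pi)\ge c\,T^{(D+1)/(D+2)} .$$
The constant $c>0$ depends only on $d_x^*$ and $d_y$.

The proof, in Appendix C, uses standard arguments. Together, Theorems 1 and 2 determine the minimax exponent for competing with Lipschitz rules and with rules of bounded variation.

## 7. Extensions and Discussions

### 7.1 Rewards That React to Past Decisions

MV-Search relies on an improvement remaining available after it has been found. Suppose instead that the mean reward $f_t$ may depend on past covariates and decisions. For example, an offer may lose its effect on a customer segment after repeated use.

**Theorem 3 (The Sum Is Necessary for Reacting Rewards).** Let $d_x^*\ge1$, with $\mu$, the noise and $J$ as in Theorem 2. For every policy and all sufficiently large $T$, there are a 1-Lipschitz rule $\pi$ of $x_J$ and reward functions $f_t$, each determined by the past and 1-Lipschitz in each of $x_J$ and $y$, such that
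$$\mathbb E\sum_{t=1}^T\big[f_t(X_t,\pi(X_t))-f_t(X_t,Y_t)\big]\ge c\,T^{\frac{d_x^*+d_y+1}{d_x^*+d_y+2}} .$$

We may absorb the noise into $f_t$ and rescale by a factor $O(\sqrt{\ln T})$. With high probability this gives bounded Lipschitz rewards that are observed exactly. Thus the bandit exponent of Cesa-Bianchi et al. (2017) cannot be improved against an adaptive adversary, although Theorem 1 improves it for stochastic rewards.

### 7.2 Very High-Dimensional Covariates

Sparse methods often depend only logarithmically on $d_x$. At the exponent of Theorem 1 this is impossible.

**Proposition 3 (The Ambient Dimension Matters).** Let $d_x^*=d_y=1$ and $d_x\ge\sqrt T$, with uniform covariates and standard Gaussian noise. For every policy and all sufficiently large $T$, there are a Lipschitz reward and a 1-Lipschitz rule $\pi$, depending on the same single variable, such that $R(T,\pi)\ge cT^{5/7}$.

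For fixed $d_x$ the exponent is $2/3$. Hence the factor involving $|\mathcal J|$ in Theorem 1 cannot be replaced by a polylogarithmic one. Both results of this section are proved in Appendix C.

## 8. Conclusions

For stochastic rewards and regular decision rules, the effective dimension of contextual online learning is $\max\{d_x^*,d_y\}$. MV-Search attains the corresponding exponent by detecting improvements on a sparse random set of bins before learning them.

The result has limitations. The upper and lower bounds differ by a subpolynomial factor, and this factor is too large for the algorithm to be practical as stated. We do not know the optimal regret when $d_x$ grows with $T$, or when the rule depends on an unknown linear subspace. We also do not know whether the maximum or the sum governs rewards that change over time without reacting to decisions.

## Appendix A. Proof of Lemma 1

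For a Lipschitz rule, take $g$ constant.

For the second case we use the following fact (Crippa and De Lellis, 2008, Appendix A). If $v$ has bounded variation on $\mathbb R^k$, then outside a null set
$$|v(z)-v(z')|\le C_k\|z-z'\|\big(\mathcal M(z)+\mathcal M(z')\big),$$
where $\mathcal M$ is the Hardy–Littlewood maximal function of the measure $|\nabla v|$. By the weak maximal inequality, $\{\mathcal M>a\}$ has Lebesgue measure at most $C_k|\nabla v|(\mathbb R^k)/a$.

Extend each coordinate of $\pi$ by zero outside the cube. Let $g$ be the sum of the corresponding functions $C_k\mathcal M$, and set $g=\infty$ on the exceptional set. The bounded density gives the required tail bound.

For the last statement, recall that a bounded measurable function on a cube has bounded variation if its variations along axis-parallel lines are uniformly bounded. Under supermodularity and increasing differences, the greatest maximizer is nondecreasing in $x_J$ (Topkis, 1998, Section 2.8). Each of its coordinates then has variation at most one on every such line.

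If $f$ is semialgebraic, definable choice gives a semialgebraic maximizer. By cell decomposition, each of its coordinates has a uniformly bounded number of monotone pieces on these lines (van den Dries, 1998, Chapters 3 and 6). $\blacksquare$

## Appendix B. Proof of Lemma 2

Admissibility gives
$$nw\ge\frac{\Gamma Mw}{\gamma^2}=\frac{\Gamma}{u\gamma}\ge\Gamma\ge\lambda^4 .$$
It also gives $2/w\le T$, $K_1\le T$ and $\nu\le T$. The tree thus has at most $T^2$ leaves and at most $T^3$ nodes.

**Event (E1).** At most $1/w$ bins have probability at least $w$. By the Chernoff bound, each is missing from $\mathcal W$ with probability at most $e^{-nw/8}$.

Let $k=\lceil nw/2\rceil$. A bin with $\mu(B)<w/16$ enters $\mathcal W$ with probability at most
$$\Big(\frac{en\mu(B)}k\Big)^k\le\frac{2e\mu(B)}w\,2^{1-k}.$$
These probabilities sum to at most $(4e/w)2^{-nw/2}$.

Finally, a bin of probability at least $w/16$ receives fewer than $nw/32$ visits in a block with probability at most $e^{-nw/128}$. A union bound shows that (E1) fails with probability at most $T^{-5}$.

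**Event (E2).** A record is the sum of a variable in $[-2,2]$ and a conditionally sub-Gaussian noise of variance proxy 4. After centering, it is sub-Gaussian with variance proxy 8. Each inequality in (E2) therefore fails with probability at most $2e^{-\lambda/16}\le2T^{-12}$. There are at most $T^3$ inequalities.

**Event (E3).** The votes for a node depend only on the marks and records of its descendants. They are independent of its own marks, so we condition on them. If $\rho_i=1$, both claims hold deterministically.

Otherwise the passing threshold is $\lambda/2$. With at least $m_i$ votes, the number of marked votes is binomial with mean at least $\lambda$. It is below $\lambda/2$ with probability at most $e^{-\lambda/8}$. With fewer than $m_i/4$ votes, its mean is below $\lambda/4$, and it reaches $\lambda/2$ with probability at most $e^{-\lambda/12}$. So (E3) fails with probability at most $T^3e^{-\lambda/12}$.

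**Event (E4).** Fix a node of level $i-1$ and a bin $B\in\mathcal W$ inside its bin. For $j\ge i$, let $N_j$ count the level-$j$ nodes that have a bin containing $B$ and are reachable from the children of the fixed node through marked sub-bins. Then $N_i\le A_i$.

Given $N_{j-1}$, the number of these nodes that mark the next sub-bin containing $B$ is binomial with parameters $N_{j-1}$ and $\rho_j$. A binomial variable $U$ satisfies $\mathbb E e^U\le e^{(e-1)\mathbb EU}$, and hence $\mathbb P(U\ge2\mathbb EU+\lambda)\le e^{-\lambda}$. Except with probability $\ell e^{-\lambda}$, we therefore have
$$N_j\le A_j\Big(\frac{2\lambda}{m_j}N_{j-1}+\lambda\Big)\qquad\text{for all }j>i .$$
Put $F_j=N_jM_jK_{j+1}$. Then $F_i\le M_iK_i\le\Lambda$, and
$$F_j\le2\lambda F_{j-1}+\lambda M_jK_j\le2\lambda F_{j-1}+\lambda\Lambda .$$
By induction, $N_\ell M=F_\ell\le(3\lambda)^\ell\Lambda$. There are at most $T^4$ choices of the node and of $B$, so (E4) fails with probability at most $T^4\ell e^{-\lambda}$.

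The four failure probabilities sum to less than $T^{-3}$. $\blacksquare$

## Appendix C. Proofs of the Lower Bounds

For an integer $m$, let $\epsilon=1/m$. Divide $[0,1]^s$ into $m^s$ cubes, indexed by $q$, and divide $\mathcal Y$ into $m^p$ cubes, indexed by $b$. Let $\phi(x)$ be the distance from $x_J$ to the boundary of its cube. Define $\psi(y)$ in the same way for $y$.

Both functions are 1-Lipschitz and at most $\epsilon/2$. A 1-Lipschitz function that vanishes on all cube boundaries remains 1-Lipschitz when multiplied by cube-dependent constants in $[-1,1]$. For $s\ge1$ we have $\mathbb P(\phi>z)=(1-2z/\epsilon)^s$ for $0\le z\le\epsilon/2$, so
$$\mathbb E\phi=\frac{\epsilon}{2(s+1)},\qquad \mathbb E\phi^2=a\epsilon^2,\qquad a:=\frac1{2(s+1)(s+2)} .$$

### C.1 Proof of Theorem 2

**The case $D=p$.** Take $m=\lceil T^{1/(p+2)}\rceil\ge2$. Under $f\equiv1/2$, some cube $b$ is used at most $T/m^p$ times in expectation. Consider
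$$f(x,y)=\tfrac12+\psi(y)\mathbb I(y\in b),$$
which has a constant optimal rule. The Kullback–Leibler divergence from the first law of the history to the second is at most $T\epsilon^2/(8m^p)\le1/8$.

By Pinsker's inequality, their total variation distance is at most $1/4$. In the second instance, the cube $b$ is thus used at most $3T/4$ times in expectation. The regret is at least $T\epsilon/8$.

**The case $D=s$.** Take $m=\lceil T^{1/(s+2)}\rceil$. For signs $\sigma=(\sigma_q)$, let
$$f_\sigma(x,y)=1-\big|y_1-\tfrac12-\sigma_{q(x)}\phi(x)\big| .$$
This reward has a 1-Lipschitz optimal rule. Changing one sign $\sigma_q$ changes the mean by at most $\epsilon$, and only on the cube $q$. The divergence between the two laws is at most $T\epsilon^2/(2m^s)\le1/2$, so their total variation distance is at most $1/2$.

For $x$ in that cube and any $y$, the regrets in the two instances sum to at least $2\phi(x)$. Since $X_t$ is independent of the past, the two expected regrets on the cube in period $t$ sum to at least $\mathbb E[\phi(X)\mathbb I(q(X)=q)]$. Averaging over $\sigma$ and summing over cubes and periods gives regret at least $T\epsilon/(4(s+1))$. $\blacksquare$

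### C.2 Proof of Theorem 3

Let $z_b$ be the center of the decision cube $b$. For $y\in b$, let $\chi(y)$ be $y_1-z_{b,1}$ clipped to $[-\psi(y),\psi(y)]$. This function is 1-Lipschitz, vanishes on cube boundaries, and satisfies $|\chi|\le\epsilon/4$. Also $\chi(z_b+ve_1)=v$ for $|v|\le\epsilon/4$. Put
$$\theta(x,y)=\frac{2\phi(x)}\epsilon\,\chi(y).$$

Take
$$m=\big\lceil(27T/a^2)^{1/(s+p+2)}\big\rceil,\qquad n_0=\lceil2T/m^{s+p}\rceil .$$
For large $T$ we have $n_0m^{s+p}\le3T$, and so $n_0\epsilon^2\le a^2/9$.

Draw independent uniform signs $\sigma_{q,b}$. Call a pair $(q,b)$ *active* if it has been used fewer than $n_0$ times. For $(x,y)$ in the pair $(q,b)$, set
$$f_t(x,y)=\tfrac12+\sigma_{q,b}\,\theta(x,y)\,\mathbb I\big((q,b)\text{ is active in period }t\big).$$

**The benchmark.** The rule $\pi_b(x)=z_b+\frac12\sigma_{q(x),b}\phi(x)e_1$ is 1-Lipschitz. On active pairs it earns $1/2+\phi(x)^2/\epsilon$. At most $T/n_0\le m^{s+p}/2$ pairs are ever inactive. On average over $b$, this rule therefore earns at least $T/2+Ta\epsilon/2$.

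**The policy.** For a pair $(q,b)$, let $U_t$ be the sum of $\theta(X_j,Y_j)(Z_j-\frac12)$ over its active uses before period $t$. The Gaussian likelihood factorizes over pairs, so the posterior mean of $\sigma_{q,b}$ is $\tanh U_t$.

Given the signs, $U_t$ is the sum of a drift of absolute value at most $n_0\epsilon^2/16$ and a martingale of variance at most $n_0\epsilon^2/16$. Doob's inequality gives
$$\mathbb E\max_t|U_t|\le\epsilon\sqrt{n_0}\le a/3 .$$
Each pair is used at most $n_0$ times while active, and $|\theta|\le\epsilon/4$. The expected reward of the policy thus exceeds $T/2$ by at most
$$m^{s+p}n_0\cdot\frac\epsilon4\cdot\frac a3\le\frac{Ta\epsilon}4 .$$
Some fixed $(\sigma,b)$ therefore gives regret at least $Ta\epsilon/4$. $\blacksquare$

### C.3 Proof of Proposition 3

We use a mixture over random signs, as is usual in nonparametric testing (Ingster and Suslina, 2003). Here $s=p=1$. Let
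$$m=\lceil C_0T^{2/7}\rceil,\qquad n_0=\lceil2T/(am)\rceil,$$
with a constant $C_0$ chosen below. Choose a variable $j$, a decision interval $b$, and signs $(\sigma_q)$ uniformly at random. With $q_j$, $\phi_j$ and $\theta_j$ defined from variable $j$, set
$$f(x,y)=\tfrac12+\sigma_{q_j(x)}\theta_j(x,y)\mathbb I(y\in b).$$
The rule $z_b+\frac12\sigma_{q_j(x)}\phi_j(x)$ has value $1/2+a\epsilon$.

Let $E_b$ be the event that $b$ is used at least $n_0$ times. Under the law $\mathbb P_0$ for $f\equiv1/2$, the average of $\mathbb P_0(E_b)$ over $b$ is at most $T/(mn_0)\le a/2$.

Stop the history at the $n_0$-th use of $b$, or at $T$ if this comes first. Consider the uses of $b$ with $q_j(X_t)=q$. Let $n_{j,q}$ be their number, and let $U_q$ and $Q_q$ be the sums of $\theta_j(Z_t-\frac12)$ and of $\theta_j^2$ over them. The likelihood ratio of the sign mixture with respect to $\mathbb P_0$ is
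$$\prod_q e^{-Q_q/2}\cosh U_q .$$
We have $\ln\cosh z\ge z^2/2-z^4/12$ and $\mathbb E_0U_q^2=\mathbb E_0Q_q$. The Burkholder–Davis–Gundy inequality gives $\mathbb E_0U_q^4\le C\,\mathbb E_0Q_q^2$. The divergence from $\mathbb P_0$ to the mixture is therefore at most
$$C\epsilon^4\,\mathbb E_0\sum_qn_{j,q}^2 .$$

For two distinct periods, the number of variables in which the covariates share an interval is binomial with mean $d_x/m$. It is at most $2d_x/m$ for all pairs of periods, except with probability $T^2e^{-d_x/(3m)}$. Whichever periods the policy chooses, it follows for large $T$ that
$$\frac1{d_x}\sum_j\mathbb E_0\sum_qn_{j,q}^2\le n_0+\frac{2n_0^2}m+1\le\frac{4n_0^2}m .$$

The average divergence is thus at most $C'T^2/m^7$ for an absolute constant $C'$. Choose $C_0$ so large that, by the inequalities of Pinsker and Jensen, the average total variation distance is at most $a/2$.

Under the random instance, $E_b$ then has probability at most $a$. The expected number of uses of $b$ is at most $n_0+aT\le2aT$, and each use gains at most $\epsilon/4$. The average regret is at least
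$$Ta\epsilon-Ta\epsilon/2\ge cT^{5/7}.\qquad\blacksquare$$
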